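# Linear Convergence of the Scaled Diagonal Quasi-Newton Update with Null Steps on Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leong, Farid and Hassan introduced a scaled diagonal quasi-Newton update and stated that a method built on it converges R-linearly on strictly convex quadratics. We show that this statement is false, and we replace their resetting rule by null steps. The resulting method uses one gradient and $O(n)$ storage per iteration, with no line search, function values or problem constants. It converges R-linearly from every starting point on every $\mathscr C^2$ strongly convex function with bounded Hessian. With a computable initialization, relative accuracy $\varepsilon$ costs $O(\chi\ln(2n\kappa)\ln(1/\varepsilon))$ gradients, where $\kappa$ is the Euclidean condition number and $\chi\in[\sqrt\kappa,\sqrt n\,\kappa]$ is a condition number associated with the $\ell_4$ norm. An adaptive ceiling on the diagonal entries improves $\chi$ to $\min\{\kappa,\chi\}$. Without the ceiling, the worst contraction factor per accepted step is $1-\Theta(1/\chi)$ on each strictly convex quadratic with $n\ge2$, over initial matrices satisfying a norm bound. With neither resets nor null steps, the update can diverge from an open set of starting points on a quadratic in two variables.

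2020 Mathematics Subject Classification: Primary: 90C53; Secondary: 65K05

Keywords and phrases: Quasi-Newton method, diagonal updating, weak secant equation, null step, worst-case rate.

## 1. Introduction

Quasi-Newton methods for the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n,\quad f\in\mathscr C^2, \tag{1.1}$$

take steps $s_k$ along $-D_k^{-1}g_k$, where $g_k=g(x_k)=\nabla f(x_k)$ and $D_k$ approximates the Hessian. When $n$ is large, it is attractive to keep $D_k$ diagonal. The change $y_k=g(x_k+s_k)-g_k$ in the gradient is then commonly used through the weak secant equation of Dennis and Wolkowicz [8],

$$s_k^TD_{k+1}s_k=s_k^Ty_k. \tag{1.2}$$

Diagonal updates satisfying (1.2) were studied by Zhu *et al.* [22], and versions without line search by Hassan *et al.* [11] and Leong *et al.* [14]. Leong, Farid and Hassan [13] added a scaling that keeps $D_k$ positive definite. Their main result [13, Theorem 4.1] asserts R-linear convergence of their SMDQN method on strictly convex quadratics.

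Later analyses rely on further controls. Aminifard and Babaie-Kafaki [2] and Nosrati and Amini [16] prove global convergence of other diagonal updates under Armijo-type line searches. Li and Yuan [15] obtain linear convergence for updates based on coordinatewise secant ratios. They require reliable ratios or a fixed box for the entries, together with stepsizes restricted by Hessian bounds.

A sharp theory is available when $D_k$ is a multiple of $I$, which is the method of Barzilai and Borwein [3]. On strictly convex quadratics it converges R-linearly [7], and Yang and Yuan [20] showed that its worst asymptotic factor is $(\kappa-1)/(\kappa+1)$. On general strongly convex functions it can fail [6]. We know of no matching upper and lower rates for the update of [13].

This paper supplies such rates. Since the theorem of [13] turns out to be false, the method must be changed. We keep its update and allow the iterate to stay in place when the measured curvature is too large. We then extend R-linear convergence from quadratics to all strongly convex functions with bounded Hessian, with an explicit rate whose order per accepted step is sharp on quadratics.

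A separate line of work learns diagonal preconditioners by cutting planes or online learning, with guarantees in terms of the best diagonal scaling [9, 12, 19]. Those guarantees concern different algorithms and can be better than ours. Our results concern the weak secant update itself.

Section 2 recalls the update and gives counterexamples to the theorem of [13]. Section 3 introduces the new method and two of its properties. The main theorem is proved in Section 4, and Section 5 contains the lower bounds and the divergence result.

## 2. The scaled diagonal update and its resetting rule

We write $\|\cdot\|$ for the Euclidean norm, $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $d_{k,i}$ for the entries of $D_k$. Put

$$\theta_k=\frac{s_k^Ty_k}{s_k^TD_ks_k},\qquad E_k=\operatorname{diag}(s_{k,1}^2,\dots,s_{k,n}^2).$$

The diagonal solution of (1.2) nearest to $D_k$ in the Frobenius norm differs from $D_k$ by a multiple of $E_k$. That multiple is negative when $\theta_k<1$. In this case [13] uses the scaling of Oren and Luenberger [17] instead:

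$$D_{k+1}=\begin{cases}\theta_kD_k,&\theta_k<1,\\[1mm] D_k+\dfrac{s_k^Ty_k-s_k^TD_ks_k}{\operatorname{tr}(E_k^2)}E_k,&\theta_k\ge1.\end{cases} \tag{2.1}$$

We call $x_{k+1}=x_k-D_k^{-1}g_k$, combined with (2.1), the *plain iteration*.

The SMDQN method differs from it in two respects. Its first step is $-g_0/\|g_0\|$. Also, with $\underline d_k$ and $\overline d_k$ the smallest and largest entries of $D_k$, it tests

$$\underline d_k>\overline d_{k+1}/2 \tag{2.2}$$

to decide whether to reset $D_{k+1}$ to $\rho I$, where

$$\rho=\min\left\{\frac{0.99\,\overline d_k}{2\underline d_k^2},\ \frac{s_k^Ty_k}{s_k^Ts_k}\right\}.$$

The algorithm printed in [13] resets when (2.2) holds, whereas the proof there resets when (2.2) fails. We treat both readings.

**Proposition 2.1.** *Under either reading, the SMDQN method diverges for some strictly convex quadratic in at most two variables, some $x_0$, and some positive multiple $D_0$ of the identity.*

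*Proof.* Suppose first that the reset occurs when (2.2) fails. Take $f(x)=2x^2$, $x_0=1/4$ and $D_0=1$. Formula (2.1) always returns $4$, so the test always fails and $D_k$ alternates between $1$ and $0.495$. Hence $|x_{k+1}|=|1-4/D_k|\,|x_k|\ge3|x_k|$.

Now suppose that the reset occurs when (2.2) holds. Let

$$\tau=\sqrt{19.8}/27,\qquad A=\tau\operatorname{diag}(41/2,\,133/3),\qquad f(x)=\tfrac12x^TAx.$$

Assume that $D_k=\tau I$ and $g_{k,1}^2:g_{k,2}^2=2:3$. Then (2.1) gives $D_{k+1}=\tau\operatorname{diag}(27,40)$, which is retained, and $g_{k+1}=\operatorname{diag}(-39/2,-130/3)g_k$.

It follows that $s_{k+1,1}^2:s_{k+1,2}^2=8:27$. The next application of (2.1) returns $\tau\operatorname{diag}(27+520/793,\ 40+1755/793)$. This time the test holds, and $\rho=19.8/(729\tau)=\tau$. Thus

$$D_{k+2}=\tau I,\qquad g_{k+2}=\frac{169}{36}\operatorname{diag}(-1,1)\,g_k,$$

and the pattern repeats. Starting it with $\|g_0\|=\tau$ makes the first step equal to $-g_0/\|g_0\|$. ∎

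Note that $x_{k+1}$ is already fixed when $D_{k+1}$ is reset. The reset therefore cannot produce the decrease in $f$ that the proof in [13] attributes to it. Removing the reset does not restore convergence either (Theorem 5.3).

## 3. Null steps for the scaled diagonal update

Except in Theorem 4.3, we assume that

$$\mu I\preceq\nabla^2f(x)\preceq LI\quad\text{for all }x, \tag{3.1}$$

where $0<\mu\le L$ are the best such constants. We set $\kappa=L/\mu$ and denote the minimizer by $x^*$.

Our method updates the matrix after every trial step, including a rejected one. This is the null step of bundle methods, and Guo and Lewis [10] used the same device for BFGS. We also allow an optional ceiling on the entries. Bounds derived from Barzilai–Borwein quotients appear in Park *et al.* [18]; our ceiling is nondecreasing and is imposed together with (1.2). Minima of diagonal matrices are taken entrywise.

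**NSDQN Method:**

**Step 0.** Choose $x_0$, a positive definite diagonal $D_0$, and $u\in[\overline d_0,\infty]$. Take $\alpha=1/2$; if $f$ is quadratic, $\alpha=1$ is also allowed. Set $U_{-1}=u$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Compute $s_k=-\alpha D_k^{-1}g_k$, $y_k=g(x_k+s_k)-g_k$ and $\theta_k$.

**Step 3.** If $\theta_k\le3/2$, set $x_{k+1}=x_k+s_k$ (an *accepted step*). Otherwise set $x_{k+1}=x_k$ (a *null step*).

**Step 4.** Let $\ell_k=y_k^Ty_k/s_k^Ty_k$. Set $U_k=U_{k-1}$ if $2\ell_k\le U_{k-1}$, and $U_k=4\ell_k$ otherwise. Set

$$D_{k+1}=\begin{cases}\theta_kD_k,&\theta_k<1,\\ \min\{D_k+c_kE_k,\ U_kI\},&\theta_k\ge1,\end{cases} \tag{3.2}$$

where $c_k\ge0$ is determined by (1.2). Increase $k$ by one and go to Step 1.

For $u=\infty$, formula (3.2) is exactly (2.1).

To see that the method is well defined for finite $u$, write $y_k=\bar G_ks_k$, where $\bar G_k$ is the average Hessian along $s_k$. Then

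$$\mu\le\frac{s_k^Ty_k}{\|s_k\|^2}\le\ell_k\le\min\{L,\ U_k/2\}. \tag{3.3}$$

Suppose that $0\prec D_k\preceq U_{k-1}I$. The function $c\mapsto\sum_is_{k,i}^2\min\{d_{k,i}+cs_{k,i}^2,U_k\}$ is continuous and starts at $s_k^TD_ks_k$. It increases strictly until it reaches $U_k\|s_k\|^2\ge2s_k^Ty_k$. Hence $c_k$ exists and is unique when $\theta_k\ge1$, and then $D_{k+1}\succeq D_k$. In both branches $0\prec D_{k+1}\preceq U_kI$. The equation for $c_k$ is piecewise linear and can be solved in $O(n)$ operations [5].

The rate will be expressed through

$$\Lambda=\min\{\|W\|_F:\ W\text{ diagonal},\ \nabla^2f(x)\preceq W\text{ for all }x\},$$

$$\nu=\inf_{x,\ v\ne0}\frac{v^T\nabla^2f(x)v}{\|v\|_4^2},\qquad \chi=\frac\Lambda\nu.$$

We have $L\le\Lambda\le\sqrt nL$ and $\mu\le\nu\le\sqrt n\mu$. Moreover $\Lambda\ge\sqrt n\,\nu$, because every diagonal entry of an admissible $W$ is at least $\nu$. Therefore

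$$\sqrt\kappa\le\max\{\sqrt n,\ \kappa/\sqrt n\}\le\chi\le\sqrt n\,\kappa. \tag{3.4}$$

The first property is that the matrices stay bounded even without a ceiling. The proof uses the classical projection argument for least-change updates (see [4]). The additional point is that the scaling branch preserves the same ball.

**Lemma 3.1.** *The ceiling changes at most $1+\log_2\kappa$ times, and for all $k$,*

$$D_k\preceq\max\{u,4L\}I,\qquad \|D_k\|_F\le4\Lambda+\|D_0\|_F.$$

*Proof.* Each change more than doubles the ceiling and leaves it in $[4\mu,4L]$. This proves the first two claims.

Let $W$ attain $\Lambda$ and put $W_k=\min\{2W,U_kI\}$, so that $W_k\preceq W_{k+1}$. Since $W_k^{-1}\preceq\frac12W^{-1}+U_k^{-1}I$ and $W^{-1}\preceq\bar G_k^{-1}$, inequality (3.3) gives $y_k^TW_k^{-1}y_k\le s_k^Ty_k$. The Cauchy–Schwarz inequality then yields

$$s_k^Ty_k\le s_k^TW_ks_k. \tag{3.5}$$

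Define $\varphi_k(D)=\|D\|_F^2-2\langle D,W_k\rangle$. We show by induction that $\varphi_k(D_k)\le\|D_0\|_F^2$, which is clear for $k=0$.

If $\theta_k<1$, then $\varphi_k(D_{k+1})\le\theta_k\varphi_k(D_k)\le\|D_0\|_F^2$.

If $\theta_k\ge1$, let $\Delta=D_{k+1}-D_k$. We have $\Delta\preceq c_kE_k$. An entry can be strictly smaller only where $d_{k+1,i}=U_k$, and there the entry of $D_{k+1}-W_k$ is nonnegative. By (1.2) and (3.5),

$$\varphi_k(D_{k+1})-\varphi_k(D_k)\le2\langle\Delta,D_{k+1}-W_k\rangle\le2c_k\langle E_k,D_{k+1}-W_k\rangle\le0.$$

In both cases $\varphi_{k+1}(D_{k+1})\le\varphi_k(D_{k+1})$, which completes the induction. Thus $\|D_k\|_F^2-4\Lambda\|D_k\|_F\le\|D_0\|_F^2$, and the last claim follows. ∎

No lower bound is imposed on the entries, so trial steps may be very long. The second property shows that null steps shorten them quickly. Let

$$F_k=\{i:d_{k,i}<U_k\},\qquad \Phi_k=\sum_{i\in F_k}s_{k,i}^4.$$

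When $u=\infty$, we simply have $\Phi_k=\|s_k\|_4^4$.

**Lemma 3.2.** *If iteration $k$ is a null step, then*

(a) $d_{k+1,i}\ge\mu s_{k,i}^2/(3\|s_k\|_\infty^2)$ *for every* $i$;

(b) $\Phi_k\ge\frac4{9n}\|s_k\|_\infty^4$;

(c) $\Phi_{k+1}\le\Phi_k/\theta_k$, *provided that* $U_{k+1}=U_k$.

*Proof.* We omit the index $k$. Entries outside $F$ do not change, so (1.2) gives

$$(\theta-1)s^TDs\le c\,\Phi. \tag{3.6}$$

As $\theta>3/2$, the left side is at least $s^Ty/3\ge\mu\|s\|^2/3$. Since $\Phi\le\|s\|_\infty^2\|s\|^2$, we obtain $c\ge\mu/(3\|s\|_\infty^2)$. Together with $U\ge2\mu$, this proves (a).

If $U$ is finite, then (3.3) gives

$$U\sum_{i\notin F}s_i^2\le s^TDs\le\tfrac23s^Ty\le\tfrac13U\|s\|^2.$$

Hence $\sum_{i\in F}s_i^2\ge\frac23\|s\|^2$, which also holds when $U=\infty$. Part (b) follows from the Cauchy–Schwarz inequality.

For (c), note that $F_{k+1}\subseteq F$ and that the gradient has not changed. For $i\in F_{k+1}$ we thus have $s_{k+1,i}=s_id_i/(d_i+cs_i^2)$. Consequently

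$$\Phi_{k+1}\le\sum_{i\in F}\frac{s_i^4d_i}{d_i+cs_i^2}=\Phi-cT,\qquad T=\sum_{i\in F}\frac{s_i^6}{d_i+cs_i^2}.$$

By the Cauchy–Schwarz inequality and (3.6),

$$\Phi^2\le T\sum_{i\in F}s_i^2(d_i+cs_i^2)\le T\,(s^TDs+c\Phi)\le\frac{\theta}{\theta-1}\,cT\Phi.$$

So $cT\ge(1-1/\theta)\Phi$, which proves (c). ∎

## 4. Convergence analysis

Define

$$K=\min\left\{\frac{4\Lambda+\|D_0\|_F}{\nu},\ \frac{\max\{u,4L\}}{\mu}\right\},\qquad H=\max\left\{\frac{4\sqrt nL+\|D_0\|_F}{\mu},\ \frac{\mu}{\underline d_0}\right\}.$$

Our main result is the following.

**Theorem 4.1.** *Let $f$ satisfy (3.1), and run the NSDQN method with any data allowed in Step 0. Until the method stops at $x^*$, the following statements hold.*

(i) *Every accepted step satisfies*

$$f(x_{k+1})-f(x^*)\le\Big(1-\frac1{4K}\Big)\big(f(x_k)-f(x^*)\big).$$

(ii) *If $N$ of the first $k$ steps are accepted, then $k\le37\,(N+2+\log_2\kappa)\ln H$.*

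*In particular, $f(x_k)$ is nonincreasing, and $\{x_k\}$ either terminates at $x^*$ or converges to it R-linearly, with*

$$\frac\mu2\|x_k-x^*\|^2\le f(x_k)-f(x^*)\le\exp\left(\frac{2+\log_2\kappa}{4K}-\frac{k}{148K\ln H}\right)\big(f(x_0)-f(x^*)\big). \tag{4.1}$$

*Proof.* (i) Put $\psi_k=g_k^TD_k^{-1}g_k$, so that $g_k^Ts_k=-\alpha\psi_k$ and $s_k^Ty_k=\alpha^2\theta_k\psi_k$. Let the step be accepted. For $\alpha=1/2$, convexity gives

$$f(x_{k+1})-f(x_k)\le(g_k+y_k)^Ts_k=\Big(-\frac12+\frac{\theta_k}4\Big)\psi_k\le-\frac{\psi_k}8.$$

For a quadratic with $\alpha=1$, the difference equals $(-1+\theta_k/2)\psi_k\le-\psi_k/4$.

Since $v^TD_kv\le\|D_k\|_F\|v\|_4^2$, Lemma 3.1 implies that $D_k\preceq K\nabla^2f(x)$ for every $x$. Taylor's theorem now gives

$$f(x^*)\ge f(x_k)+\min_v\Big\{g_k^Tv+\frac1{2K}v^TD_kv\Big\}=f(x_k)-\frac K2\psi_k.$$

Combining the two estimates proves (i).

(ii) Divide the null steps among iterations $0,\dots,k-1$ into *runs*, that is, maximal sets of consecutive null steps with the same value of $U_j$. A run begins at iteration $0$, after an accepted step, or at a change of the ceiling. If there are $J$ such changes, the number of runs is therefore at most

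$$S=N+1+J\le N+2+\log_2\kappa.$$

We first bound the length of one run. Define

$$R_j=\frac{\mu\|s_j\|_\infty}{3\alpha\|g_j\|_\infty}.$$

Lemma 3.1 gives $d_{j,i}\le\mu H$, and hence

$$R_j\ge\frac1{3H},\qquad\theta_j\ge\frac1H. \tag{4.2}$$

At a null step we have $|s_{j+1,i}|\le|s_{j,i}|$. By Lemma 3.2(a),

$$|s_{j+1,i}|^3\le s_{j,i}^2\,\frac{\alpha|g_{j,i}|}{d_{j+1,i}}\le\frac{3\alpha}{\mu}\|g_j\|_\infty\|s_j\|_\infty^2.$$

In other words, $R_{j+1}\le R_j^{2/3}$.

Consider a run $a,\dots,b$. Write $\ln^+t=\max\{\ln t,0\}$, and set $r=\ln^+R_a$ and $m=\lceil\log_{3/2}(1+r)\rceil$. If $a+m\le b$, then $R_{a+m}\le e$. The gradient is constant during the run, so Lemma 3.2(b), (c) and (4.2) give

$$\Big(\frac32\Big)^{b-a-m}\le\frac{\Phi_{a+m}}{\Phi_b}\le\frac94n^2\Big(\frac{R_{a+m}}{R_b}\Big)^4\le\frac94n^2(3eH)^4\le H^{11}.$$

The last inequality uses $H\ge4\sqrt n$ and $\frac94(3e/4)^4<64$. Whether or not $a+m\le b$, the length of the run is thus at most

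$$2+\log_{3/2}(1+r)+11\log_{3/2}H. \tag{4.3}$$

It remains to bound the sum of the numbers $r$ over the runs. Consider

$$\Psi_j=\sum_{i=1}^n\ln^+\frac{\mu}{3d_{j,i}}\ge0.$$

We have $\Psi_0\le n\ln H$. This quantity can increase only when $\theta_j<1$. Such a step is accepted, and by (4.2) the increase is at most $n\ln H$.

At the first step of a run, choose $i$ with $|s_{a,i}|=\|s_a\|_\infty$. Then $R_a\le\mu/(3d_{a,i})$, while $d_{a+1,i}\ge\mu/3$ by Lemma 3.2(a). No entry decreases at this step, so $\Psi_a-\Psi_{a+1}\ge r$. Summing over the runs, we obtain

$$\sum r\le(N+1)\,n\ln H\le Sn\ln H.$$

Append zeros so that the sum has $S$ terms. Concavity of the logarithm gives

$$\sum\ln(1+r)\le S\ln(1+n\ln H)\le3S\ln H.$$

By (4.3) and $H\ge4$,

$$k\le N+2S+14S\log_{3/2}H\le37S\ln H.$$

This proves (ii). Inequality (4.1) follows from (i), (ii) and strong convexity. ∎

One extra gradient removes the dependence on the initial matrix.

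**Corollary 4.2.** *Let $f$ satisfy (3.1) and let $0<\varepsilon\le1/2$. Choose any $s\ne0$, and set*

$$D_0=\delta I,\qquad\delta=\frac{s^T(g(x_0+s)-g_0)}{\sqrt n\,\|s\|^2}.$$

*With $u=\delta$, the NSDQN method reduces $f-f(x^*)$ by the factor $\varepsilon$ within*

$$O\big(\min\{\kappa,\chi\}\,\ln(2n\kappa)\,\ln(1/\varepsilon)\big)$$

*gradient evaluations, where the implied constant is absolute. With $u=\infty$, the same bound holds with $\chi$ in place of $\min\{\kappa,\chi\}$.*

*Proof.* We have $\|D_0\|_F\le L\le\Lambda$ and $\mu/\delta\le\sqrt n$. Thus $H\le5\sqrt n\,\kappa$ and $K\le5\chi$. For $u=\delta$ we also have $K\le4\kappa$. Now apply (4.1), using (3.4) to absorb the term $2+\log_2\kappa$. ∎

With the ceiling, the method therefore matches the order $\kappa\ln(1/\varepsilon)$ of steepest descent up to the logarithmic factor, and it can do much better. For $n\ge2$, let $w=(0,1,\dots,1)^T/\sqrt{n-1}$ and consider the Hessian

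$$A=I+\sqrt n\,e_1e_1^T-(1-n^{-1/2})ww^T.$$

Here $\kappa=n+\sqrt n$, and $W=I+\sqrt n\,e_1e_1^T$ shows that $\Lambda\le2\sqrt n$. For $v=v'+tw$ with $v'\perp w$,

$$\|v\|_4^2\le\big(\|v'\|+|t|(n-1)^{-1/4}\big)^2\le\tfrac52\big(\|v'\|^2+t^2/\sqrt n\big)\le\tfrac52v^TAv.$$

Hence $\chi\le5\sqrt\kappa$, and $O(\sqrt\kappa\ln\kappa\ln(1/\varepsilon))$ gradients suffice from every $x_0$. On the same quadratic, the worst Barzilai–Borwein trajectory needs order $\kappa\ln(1/\varepsilon)$ steps [20, Theorem 1].

Convexity can be dropped if function values are available. In the spirit of Yuan [21], we measure curvature by

$$b_k=2\big(f(x_k+s_k)-f(x_k)-g_k^Ts_k\big),$$

which equals $s_k^Ty_k$ on quadratics.

**Theorem 4.3.** *Let $f\in\mathscr C^2$ be bounded below, with $\nabla^2f\preceq LI$ for some $L>0$. Run the NSDQN method with $\alpha=1$, $U_k\equiv\infty$ and $b_k$ in place of $s_k^Ty_k$, keeping $D_{k+1}=D_k$ when $b_k\le0$. Put $M=2\sqrt nL+\|D_0\|_F$. Then either the method stops at a stationary point, or it accepts infinitely many steps, $g_k\to0$, and*

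$$\sum_{k\ \mathrm{accepted}}\|g_k\|^2\le4M\big(f(x_0)-\inf f\big).$$

*Proof.* Since $b_k\le L\|s_k\|^2$, the induction in Lemma 3.1 applies with $W_k=LI$ and gives $\|D_k\|_F\le M$.

The proof of Lemma 3.2(c) does not use convexity, so each null step multiplies $\|s_k\|_4^4$ by at most $2/3$. Meanwhile $g_k$ is fixed and $\|s_k\|_4\ge\|g_k\|_4/M$. Every run of null steps is therefore finite.

An accepted step decreases $f$ by $(1-\theta_k/2)\psi_k\ge\|g_k\|^2/(4M)$, which gives the bound on the sum. Finally, a null step starts from the same point as the next accepted step, so the whole sequence $g_k$ tends to zero. ∎

## 5. Worst-case results

In this section $f(x)=\frac12x^TAx$ with $A\succ0$. As long as $\theta_k\le3/2$, the plain iteration coincides with the NSDQN method for $\alpha=1$ and $u=\infty$.

The lower bounds use a preconditioned form of the zigzag orbit of steepest descent [1]. The same orbit is extremal for the Barzilai–Borwein method [20].

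**Lemma 5.1.** *Suppose that the plain iteration reaches $D_k=D$ and $s_k=v_-+v_0+v_+$, where*

$$Av_\pm=(1\pm q)Dv_\pm,\qquad Av_0=Dv_0,\qquad v_-^TDv_-=v_+^TDv_+>0,\qquad0<q<1.$$

*Then $\theta_j=1$ for $j\ge k$, and $f(x_{j+1})=q^2f(x_j)>0$ for $j>k$.*

*Proof.* The three vectors are $D$-orthogonal, so $s_k^TAs_k=s_k^TDs_k$ and $D_{k+1}=D$. Then $s_{k+1}=(I-D^{-1}A)s_k=q(v_--v_+)$, and the argument repeats. The claim about $f$ follows from $2f(x_j)=s_j^TDA^{-1}Ds_j$. ∎

**Theorem 5.2.** *Consider the NSDQN method with $\alpha=1$ and $u=\infty$. In each of the following cases, all steps are accepted and $f(x_{k+1})=q^2f(x_k)>0$ for $k\ge2$.*

(a) *For every $A\succ0$ with $n\ge2$, this occurs for some $x_0$ and some $D_0$ satisfying $\|D_0\|_F\le2\Lambda$, with $q\ge(\chi-1)/(\chi+3)$.*

(b) *For every $n\ge4$ and $\bar\kappa>3$, this occurs for $D_0=I$, some $x_0$ and some $A$ with spectrum in $[3/\bar\kappa,3]$, with $q\ge1-141/(\sqrt n\,\bar\kappa)$.*

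*Proof.* (a) Let $W$ attain $\Lambda$, and let $v$ attain $\nu$ with $\|v\|_4=1$. Put $P=W+\Lambda\operatorname{diag}(v_1^2,\dots,v_n^2)$, so that $\|P\|_F\le2\Lambda$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $P^{-1}A$.

Since $P\succeq A$, we have $\lambda_+\le1$. Since $\lambda_+P\succeq A$, the definition of $\Lambda$ gives $\lambda_+\ge1/2$. Also

$$\lambda_-\le\frac{v^TAv}{v^TPv}\le\frac\nu{\nu+\Lambda}=\frac1{1+\chi}<\frac12.$$

Take $D_0=\frac12(\lambda_++\lambda_-)P$. The extreme eigenvalues of $D_0^{-1}A$ are $1\pm q$, where

$$q=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\ge\frac{\chi-1}{\chi+3}.$$

Choose $x_0$ so that $s_0$ has the form required in Lemma 5.1.

(b) Let $m=\lfloor(n-2)/2\rfloor\ge n/5$ and $\beta=\sqrt m/21$, and let $d>1$ solve $d(d-1)=\beta^2$. Then $d-1<\beta<d$, so $d>\sqrt n/47$. The number $q=1-3/(\bar\kappa d)$ lies in $(0,1)$ and satisfies the stated bound.

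Split the coordinates into the first one, two groups of size $m$, and the remaining one or two. With $\mathbf 1\in\mathbb R^m$ the vector of ones, define

$$s=\big(\sqrt{d-1},\ \tfrac12\mathbf 1,\ \tfrac1{\sqrt2}\mathbf 1,\ 0\big),\qquad E=\operatorname{diag}(s_i^2),\qquad D=I+E.$$

Put $p_1=(8-6/d)\beta$ and $p_2=-(6-5/d)\beta$, and let

$$v_-=\frac{e_1}{\sqrt d},\qquad v_+=\Big(0,\ \frac{2p_1}m\mathbf 1,\ \frac{\sqrt2p_2}m\mathbf 1,\ 0\Big)+\gamma e_n.$$

We have $v_+^TDv_+=(5p_1^2+3p_2^2)/m+\gamma^2$, and the first term is at most $428/441$. We can therefore choose $\gamma$ so that $v_-$ and $v_+$ are $D$-orthonormal. Substitution gives

$$s^TDv_-=s^TDv_+=\beta,\qquad s^Tv_-=\beta/d,\qquad s^Tv_+=(2-1/d)\beta. \tag{5.1}$$

Now set

$$A=D+qD(v_+v_+^T-v_-v_-^T)D,\qquad x_0=-A^{-1}s.$$

Then $Ae_1=(3/\bar\kappa)e_1$, and $I\preceq D\preceq A\preceq2D\preceq3I$ on the other coordinates. The matrix $D^{-1}A$ has eigenvalues $1\pm q$ on $v_\pm$ and eigenvalue $1$ on their $D$-orthogonal complement.

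From $D_0=I$, the first step is $s$. By (5.1), $s^TAs=s^TDs=\operatorname{tr}E+\operatorname{tr}(E^2)$. Moreover

$$\operatorname{tr}(E^2)\le\frac m{441}+\frac{5m}{16}\le\frac{3m}8\le\frac12\operatorname{tr}E.$$

Hence $1<\theta_0\le3/2$, the step is accepted, and (2.1) gives $D_1=D$. Finally, $Ds_1=s-As$, so (5.1) yields

$$v_\pm^TDs_1=\pm(1-q-1/d)\beta\ne0.$$

Lemma 5.1 applies with $k=1$. ∎

When $\|D_0\|_F\le2\Lambda$, we have $K\le6\chi$. On each quadratic with $n\ge2$, the worst contraction factor of $f$ per accepted step over these initial matrices therefore lies between

$$1-\frac8\chi\qquad\text{and}\qquad1-\frac1{24\chi}.$$

Part (b) shows that (2.1) can produce the extra factor $\sqrt n$ even when started from the identity. This is the loss that the ceiling removes.

Our last result shows that some safeguard is necessary even in two variables.

**Theorem 5.3.** *For $\zeta>0$, let $w$ and $v$ be the unit vectors in the directions $(e^\zeta,1)$ and $(1,-e^\zeta)$, and let*

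$$A=\zeta^{-3}\big(ww^T+\zeta^{35}vv^T\big).$$

*If $\zeta$ is sufficiently small, the plain iteration with $D_0=I$ satisfies $\|x_{8j}\|\to\infty$ for every $x_0\ne0$ with $|w^Tx_0|\ge\zeta|v^Tx_0|$.*

*Proof.* All estimates refer to $\zeta\to0$, and $X\asymp Y$ means that $|X/Y|$ lies between two positive absolute constants. We first describe one step and then follow a cycle of eight steps.

*Coordinates.* Write $D_k$ as a positive multiple of $P(z_k)$, where $P(z)=\operatorname{diag}(e^z,e^{-z})$. We shall always have $z_k=O(\zeta)$. Let $w(z)$ and $v(z)$ be the $P(z)$-orthonormal eigenvectors of $P(z)^{-1}A$ near $w$ and $v$. They are smooth in $(z,\zeta)$ near the origin. Up to errors $O(\zeta^{35})$, they are parallel to $P(z)^{-1}w$ and $v$, respectively.

Denote the eigenvalues of $D_k^{-1}A$ by $t_k$ and $\lambda_kt_k$, where $\lambda_k\asymp\zeta^{35}$. Write

$$x_k=h_kw(z_k)+\xi_kv(z_k),\qquad r_k=\lambda_k\xi_k/h_k.$$

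Then $s_k$ is parallel to $w(z_k)+r_kv(z_k)$. Consequently $\sigma_k=\ln|s_{k,1}/s_{k,2}|$ satisfies

$$\sigma_k=\begin{cases}\zeta-2z_k+o(\zeta),&\text{if }r_k=o(\zeta),\\-\zeta+o(\zeta),&\text{if }1/r_k=o(\zeta).\end{cases} \tag{5.2}$$

*One step.* Put $\delta_k=z_{k+1}-z_k$. If $\theta_k<1$, then $\delta_k=0$. If $\theta_k>1$ and $\sigma_k=O(\zeta)$, then (2.1) reads $d_{k+1,i}=d_{k,i}(1+(\theta_k-1)\phi_i)$, with $\phi_i=1+o(1)$ and $\phi_1/\phi_2=e^{2(\sigma_k-z_k)}$. The mean value theorem for $y\mapsto\ln(1+(\theta_k-1)e^y)$ gives, uniformly in $\theta_k>1$,

$$\delta_k=(1+o(1))(1-1/\theta_k)(\sigma_k-z_k). \tag{5.3}$$

Express the old basis in the new one:

$$w(z_k)=a\,w(z_{k+1})+b\,v(z_{k+1}),\qquad v(z_k)=b'w(z_{k+1})+a'v(z_{k+1}).$$

Here $a,a'=1+o(1)$. At $z=\zeta=0$ we have $\partial w(z)/\partial z=-v$, so $b=(1+o(1))\delta_k$. Both bases are $A$-orthogonal, so $ab'+\lambda_{k+1}ba'=0$ and $b'=O(\zeta^{35}\delta_k)$.

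The definition of $\theta_k$ and equation (1.2) give the exact formulas

$$\theta_k=t_k\frac{1+\lambda_kr_k^2}{1+r_k^2},\qquad t_{k+1}=\frac{1+\hat r_k^2}{1+\lambda_{k+1}\hat r_k^2},\qquad\hat r_k=\frac{b+a'r_k}{a+b'r_k}. \tag{5.4}$$

The new coordinates are

$$\begin{aligned}h_{k+1}&=a(1-t_k)h_k+b'(1-\lambda_kt_k)\xi_k,\\ \xi_{k+1}&=b(1-t_k)h_k+a'(1-\lambda_kt_k)\xi_k.\end{aligned} \tag{5.5}$$

*The cycle.* Assume that

$$-2\zeta\le z_0\le0,\qquad t_0\ge\zeta^{-3},\qquad\zeta|\xi_0|\le|h_0|\ne0. \tag{5.6}$$

This holds for the initial data in the theorem. The estimates below are uniform over (5.6).

At step $0$ we have $r_0=O(\zeta^{34})$ and $\theta_0=(1+o(1))t_0$. By (5.2) and (5.3), $z_1=\zeta-2z_0+o(\zeta)$ and $\delta_0\asymp\zeta$. Hence $\hat r_0\asymp\zeta$ and $t_1-1\asymp\zeta^2$. Since

$$|(1-\lambda_0t_0)\xi_0|=O(\zeta^2)\,|(1-t_0)h_0|,$$

formula (5.5) gives $h_1\asymp t_0h_0$ and $\xi_1\asymp\zeta h_1$.

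We claim that, for $1\le k\le7$, we have $t_k>1$, $\xi_k\asymp\zeta h_1$, and the following orders of magnitude.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $h_k/h_1$ | $1$ | $\zeta^{2}$ | $\zeta^{8}$ | $\zeta^{22}$ | $\zeta^{52}$ | $\zeta^{80}$ | $\zeta^{48}$ |
| $t_k-1$ | $\zeta^{2}$ | $\zeta^{6}$ | $\zeta^{14}$ | $\zeta^{30}$ | $\zeta^{28}$ | $\zeta^{-32}$ | $\zeta^{-35}$ |
| $r_k$ | $\zeta^{36}$ | $\zeta^{34}$ | $\zeta^{28}$ | $\zeta^{14}$ | $\zeta^{-16}$ | $\zeta^{-44}$ | $\zeta^{-12}$ |

The first column has just been proved. We derive each later column from its predecessor.

For $k=1,2,3$ we have $r_k^2=o(t_k-1)$. Thus $\theta_k>1$ and $\theta_k-1\asymp t_k-1$. Also $\sigma_k-z_k=-2\zeta+6z_0+o(\zeta)\asymp\zeta$. By (5.3), $\delta_k\asymp\zeta(t_k-1)$, which is $o(\zeta)$ and dominates $r_k$. Formulas (5.4) and (5.5) then give

$$t_{k+1}-1\asymp\zeta^2(t_k-1)^2,\qquad h_{k+1}\asymp(t_k-1)h_k,\qquad\xi_{k+1}\asymp\xi_k.$$

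For $k=4$ we have $t_4-1=o(r_4^2)$, so $\theta_4<1$. For $k=5$ and $k=6$, formula (5.4) gives $\theta_5\asymp\zeta^{32}$ and $\theta_6\asymp\zeta^3$. In these three steps the basis is unchanged and $\lambda_kt_k=o(1)$. Hence

$$t_{k+1}=\frac{1+r_k^2}{1+\lambda_kr_k^2},\qquad h_{k+1}=(1-t_k)h_k,\qquad\xi_{k+1}\asymp\xi_k.$$

This completes the table. It also gives

$$1-\lambda_7t_7=\frac{1-\lambda_6}{1+\lambda_6r_6^2}\asymp\zeta^{53}.$$

At step $7$ we have $\theta_7\asymp\zeta^{-11}$ and $1/r_7=o(\zeta)$. By (5.2) and (5.3), $z_8=-\zeta+o(\zeta)$. Thus $b=O(\zeta)$, $b'=O(\zeta^{36})$ and $\hat r_7\asymp r_7$. It follows that

$$t_8\asymp\zeta^{-24},\qquad h_8\asymp\zeta^{13}h_1\asymp\zeta^{13}t_0h_0,\qquad\xi_8=O(\zeta h_8).$$

For small $\zeta$, conditions (5.6) therefore hold again at index $8$, and the cycle repeats. Every cycle after the first begins with $t\asymp\zeta^{-24}$, so $h_{8j+8}\asymp\zeta^{-11}h_{8j}$ for all $j\ge1$. This proves the divergence. ∎

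## 6. Conclusion

The scaled diagonal update of [13] can diverge on strictly convex quadratics, both with its original resetting rule and without it. With null steps, the same update converges R-linearly on every $\mathscr C^2$ strongly convex function with bounded Hessian. Its progress per accepted step is governed by $\chi$, and an adaptive ceiling improves the guarantee to $\min\{\kappa,\chi\}$ under the initialization of Corollary 4.2.

Our lower bounds match the order of the rate per accepted step for the update without a ceiling. They do not determine whether the logarithmic factor in the total number of iterations is necessary.
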